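# On the Input Space Margin That a Kernel Can Guarantee for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A support vector machine (SVM) with a universal kernel separates two compact classes at distance $\delta$ with a positive margin in feature space. We ask how far its decision boundary stays from the data in the input space, where the nearest neighbour rule achieves $\delta/2$. On the unit ball of $\mathbb R^d$, $d\ge2$, every fixed continuous, non-constant kernel admits noise free problems for which this distance is $o(\delta^{(d-1)/2})$ as $\delta\to0$. This holds for the maximal margin classifier and both soft margin classifiers, for all regularization parameters and all large samples. Thus for $d\ge3$ no such kernel guarantees a constant fraction of the optimum. Conversely, the maximal margin classifier with the Euclidean distance kernel always achieves at least the order $\delta^{(d+1)/2}$ for $d\ge2$. On $n$ points in any dimension it achieves at least $\delta/(200\sqrt n\,(\ln 2n)^{1/4})$. On the unit ball of $\ell_2$ this dependence on $n$ is exact in the worst case, and no bounded continuous kernel improves it by more than the logarithmic factor. For a Gaussian kernel of fixed width and $2\le d<\infty$, the worst case of the maximal margin classifier is $\exp(-\Theta(\delta^{-1}\ln\delta^{-1}))$.

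**Keywords:** support vector machines, universal kernels, margin, adversarial robustness, distance kernel

## 1. Introduction

Support vector machines are usually motivated by a picture: among all boundaries that separate the data, choose one that keeps far away from them. With a nonlinear kernel, however, this distance is measured in a feature space. Steinwart (2001) proved that a universal kernel separates any two disjoint compact sets with a positive margin in that space. He deduced that SVMs learn all noise free problems whose classes have positive distance. His proofs use that the solution is Lipschitz continuous in the metric of the kernel, so that its boundary also keeps *some* distance from the data in the input space. This article studies how large that distance is in the worst case, and how much the choice of the kernel can do for it.

Let $X$ be the closed unit ball of $\mathbb R^d$, or of $\ell_2$, in which case we write $d=\infty$. For a training set $T=((x_1,y_1),\dots,(x_n,y_n))$ containing both labels $\pm1$ and a continuous $f:X\to\mathbb R$ we define the *gap* and the *input margin* by
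$$\delta(T):=\min_{y_i\ne y_j}|x_i-x_j|,\qquad r(f,T):=\min_i\ \inf\{|x-x_i|:\ x\in X,\ y_if(x)\le0\}.$$
We always have $r(f,T)\le\delta(T)/2$, and the nearest neighbour rule attains this value. Let $f_T$ be the maximal margin classifier (MMC) of a kernel $k$. What the kernel guarantees is described by
$$r_k(\delta):=\inf_{\delta(T)\ge\delta}r(f_T,T),\qquad q_k(n):=\inf_{|T|\le n,\ \delta(T)>0}\frac{r(f_T,T)}{\delta(T)},$$
where the input margin counts as $0$ if $f_T$ does not exist. For a distribution $P$ the corresponding notion is the *robust risk*
$$\mathcal R^h_P(f):=P\big(\{(x,y):\ yf(x')\le0\text{ for some }x'\in X\text{ with }|x'-x|\le h\}\big).$$
The ordinary risk is $\mathcal R_P:=\mathcal R_P^0$.

We show that $r_k(\delta)=o(\delta^{(d-1)/2})$ for every continuous kernel if $2\le d<\infty$, and that $q_k(n)=O(n^{-1/2})$ for every bounded continuous kernel if $d=\infty$ (cf. Cor. 8). No smoothness or invariance is assumed. Neither soft margins nor more data help. On our examples an SVM with parameters $c_n$ satisfying $nc_n\to\infty$ eventually has risk zero, while its robust risk at these small radii is close to one (cf. Thm. 6).

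These bounds are nearly attained by the *distance kernel* $1+|x|+|x'|-|x-x'|$, which has no parameter. For it, $r_k(\delta)$ is at least of order $\delta^{(d+1)/2}$ if $2\le d<\infty$, and $q_k(n)$ has the exact order $n^{-1/2}(\ln n)^{-1/4}$ if $d=\infty$ (cf. Thm. 9 and Ex. 1). Hence the best exponent of $\delta$ over all continuous kernels lies within $1/2$ of $d/2$, and the best exponent of $n$ in $\ell_2$ is exactly $-1/2$. The Gaussian kernel is far worse (cf. Ex. 3). The negative result also extends to shallow networks of minimal weight norm (cf. Thm. 11).

The difference between the two margins has long been noticed. Akaho (2004) modified the SVM in order to enlarge the input margin, and Xu et al. (2009) related regularization to robust optimization. Bhattacharjee & Chaudhuri (2020) proved that nearest neighbour and kernel smoothing rules become optimally robust on separated classes. For ReLU networks, Vardi et al. (2022) and Frei et al. (2023) showed that margin maximization can lose a factor polynomial in the dimension on nearly orthogonal or clustered data. Hou (2026) bounds from below the adversarial risk of kernel interpolants in regression.

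That a learner may prefer a simple feature with a tiny margin to a complicated one with a large margin is an idea of Nakkiran (2019) and Shah et al. (2020), among others. The closest construction is due to Li et al. (2022), who label a grid near a hyperplane to show that robust networks must be large. Our negative results adapt it to the level sets of an arbitrary kernel. Our positive results borrow the weight $1/|x|$ from the gradient estimates of Mayboroda & Maz'ya (2014) for polyharmonic functions. We replace their spherical harmonic analysis by an algebraic identity that holds in every dimension. Lower bounds for distance matrices of separated points go back to Ball (1992), and Fleuret & Sahbi (2003) advocated the distance kernel for SVMs. We are not aware of an earlier result that identifies the best input margin over all kernels.

Section 2 fixes notation, and Section 3 develops the properties of kernels that we need. Section 4 treats SVMs with an arbitrary kernel, and Section 5 the distance kernel. Section 6 deals with other regularizers.

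## 2. Preliminaries

A kernel is a function $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ maps into a Hilbert space $H$. We write $k_1\succeq k_2$ if $k_1-k_2$ is a kernel. Products of kernels are kernels, so this order is preserved under multiplication by a kernel.

*The kernel of an SVM is always assumed to be bounded, continuous and non-constant on $X$.* (For a constant kernel $r_k=q_k=0$.) Then $\Phi$ is continuous and non-constant. We put $\kappa:=\sup_X\|\Phi\|$ and $d_k(x,x'):=\|\Phi(x)-\Phi(x')\|$. For $d<\infty$ the kernel is *universal* if the functions $\langle w,\Phi(\cdot)\rangle$ are dense in $C(X)$.

For $p\in\{1,2\}$ and $c\in(0,\infty)$ the $p$-norm soft margin classifier is a function $f=\langle w,\Phi(\cdot)\rangle+b$ that solves
$$\text{minimize }\ \|w\|^2+c\sum_{i=1}^n\xi_i^p\qquad\text{subject to }\ y_if(x_i)\ge1-\xi_i,\quad \xi_i\ge0.\tag{1}$$
The value $c=\infty$ stands for the MMC, in which all $\xi_i$ vanish. Its solution satisfies (Cristianini & Shawe-Taylor, 2000, Ch. 6)
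$$w=\sum_i\beta_i\Phi(x_i),\qquad\sum_i\beta_i=0,\qquad y_i\beta_i\ge0,\qquad\beta_i\ne0\ \Rightarrow\ f(x_i)=y_i.\tag{2}$$

For $Z\subset X$ and $m\ge0$ we use the widths
$$\omega_m(Z):=\inf_{\dim V\le m}\ \sup_{z\in Z}\operatorname{dist}(\Phi(z),V),$$
where $V$ runs through subspaces of $H$. They depend only on the restriction of $k$ to $Z$, since $V$ may be projected onto the closed span of $\Phi(Z)$. Three properties follow directly:

- **(W1)** $\omega_m(Z)\le\kappa$, and $\omega_m(Z)\to0$ as $m\to\infty$ if $Z$ is compact.
- **(W2)** If every point of $Z'$ is within $d_k$-distance $t$ of $Z$, then $\omega_m(Z')\le\omega_m(Z)+t$.
- **(W3)** If $k=k_1+k_2$ on $Z$ for kernels $k_1,k_2$, and $k_1$ has a feature space of dimension at most $m$, then $\omega_m(Z)^2\le\sup_{z\in Z}k_2(z,z)$.

By comparing volumes, a ball of radius $\rho$ in $\mathbb R^D$ contains at least $(\rho/\delta)^D$ points with mutual distances at least $\delta$. We call such points $\delta$-separated.

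We also need two standard estimates (Devroye et al., 1996, Chs. 8 and 13). By Sauer's lemma, affine half-spaces in dimension at most $D-1$ cut out at most $(eN/D)^D$ subsets of $N\ge D$ points. By Hoeffding's inequality, a sum of at most $N$ independent uniform signs exceeds $\eta N$ in modulus with probability at most $2e^{-\eta^2N/2}$.

## 3. Kernels

We first show that every kernel can cheaply tell apart many pairs of nearby points at once.

**Definition 1** *An $(N,\delta,h,B)$-system consists of points $x_i^+,x_i^-\in X$, $i=1,\dots,N$, such that*

1. *$|x_i^+-x_i^-|\le h$ for all $i$;*
2. *points with different indices $i$ have distance at least $\delta$;*
3. *some $f^*=\langle w^*,\Phi(\cdot)\rangle+b^*$ with $\|w^*\|\le B$ satisfies $\pm f^*(x_i^\pm)\ge1$ for all $i$.*

*We call $x_i^+$ and $x_i^-$ twins.*

There are interior points $v_-,v_+$ of $X$ with $\Phi(v_-)\ne\Phi(v_+)$. By continuity there are a radius $\rho>0$ and a function $g=\langle w_0,\Phi(\cdot)\rangle+b_0$ such that
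$$\text{the closed balls of radius $\rho$ around $v_\pm$ lie in $X$, and $\pm g\ge1$ on them.}\tag{3}$$
We write $\gamma_0:=1/\|w_0\|$ for the margin with which $g$ separates these balls. Note that $\gamma_0\le\kappa$.

**Lemma 2** *Assume (3), and let the ball of radius $\rho$ in $(v_+-v_-)^\perp$ contain $2N$ points that are $\delta$-separated. Then an $(N,\delta,h,8/(\gamma_0h))$-system exists for every $h\in(0,1]$.*

**Proof** For each of the $2N$ points $u$ consider the segment from $v_-+u$ to $v_++u$. It lies in $X$, and different segments have distance at least $\delta$. We divide each segment into $\lceil2/h\rceil$ equal pieces. These have length at most $h$, and there are at most $4/h$ nodes.

Call $t\in(-1,1)$ *good* for a segment if $|g-t|\ge h/8$ at all its nodes. The other values of $t$ have measure at most $(4/h)(h/4)=1$. By averaging, some $t$ is good for at least $N$ segments. On each of these, $g-t$ is negative at the first node and positive at the last. Hence two consecutive nodes $x^-,x^+$ satisfy $\pm(g(x^\pm)-t)\ge h/8$. Take $f^*:=8(g-t)/h$. ∎

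We now turn to the distance kernel $1+K$, where on the whole space
$$K(x,x'):=|x|+|x'|-|x-x'|.$$
Let $\Phi_s$ be a feature map of $\exp(-|x-x'|^2/s^2)$. From $\int_0^\infty(1-e^{-a^2/s^2})\,ds=\sqrt\pi\,a$ for $a\ge0$ we get the classical representation
$$K(x,x')=\frac1{\sqrt\pi}\int_0^\infty\big\langle\Phi_s(x)-\Phi_s(0),\ \Phi_s(x')-\Phi_s(0)\big\rangle\,ds.\tag{4}$$
Thus $K$ is a kernel.

For $d<\infty$ the distance kernel is universal. Indeed, let a signed measure $\mu$ annihilate all its functions $\langle w,\Phi(\cdot)\rangle$. Then $\mu(X)=0$ and $\iint K\,d\mu\,d\mu=0$. By (4) we have $\int\Phi_s\,d\mu=0$ for almost all $s$, and the universality of Gaussian kernels (Steinwart, 2001, Ex. 1) gives $\mu=0$.

Our positive results rest on the fact that $K$ remains a kernel when it is multiplied by $|x|+|x'|$, although this factor is not a kernel. We define
$$G(x,x'):=(|x|+|x'|)\,K(x,x'),\qquad L(x,x'):=\int_0^\infty|x|e^{-\lambda|x|}\,|x'|e^{-\lambda|x'|}\,d\lambda.$$

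**Lemma 3** *We have $G(x,x')=|x||x'|+\langle x,x'\rangle+\frac12K(x,x')^2$. In particular $G$ is a kernel, $G\succeq\frac12K^2$ and $K\succeq L$.*

**Proof** Let $U:=|x|+|x'|+|x-x'|$. Then $UK=2|x||x'|+2\langle x,x'\rangle$ and $|x|+|x'|=(U+K)/2$, which gives the identity.

For $x,x'\ne0$ we have $L=|x||x'|/(|x|+|x'|)$. Hence $K-L$ is the product of the kernels $G-|x||x'|$ and $(|x|+|x'|)^{-1}=\int_0^\infty e^{-\lambda|x|}e^{-\lambda|x'|}d\lambda$. If one of the points is $0$, both $K$ and $L$ vanish. ∎

**Proposition 4** *Let $f(x)=b-\sum_i\beta_i|x-x_i|$ with $\sum_i\beta_i=0$. For $z\ne z'$ put*
$$t:=|z'-z|,\qquad\nu_i:=\frac{\beta_i}{|x_i-z|+t},\qquad S:=\sum_{i,j}\nu_i\nu_j\,G(x_i-z,x_j-z).$$
*Then*
$$\big(f(z')-f(z)\big)^2\le4t^2S\qquad\text{and}\qquad S\le2\sum_i\nu_i\big(f(x_i)-f(z)\big).$$

**Proof** By translation we may assume $z=0$. Since $\sum_j\beta_j=0$, we have
$$f(x)-f(0)=\sum_j\beta_jK(x,x_j)=\sum_j\nu_j(|x_j|+t)K(x,x_j).$$
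For $x=z'$ the right side equals $\sum_j\nu_jG(z',x_j)$. As $G(z',z')=4t^2$, the first assertion is the Cauchy–Schwarz inequality for the kernel $G$. Taking $x=x_i$ and symmetrizing in $i,j$ gives
$$\sum_i\nu_i\big(f(x_i)-f(0)\big)=\frac S2+t\sum_{i,j}\nu_i\nu_jK(x_i,x_j)\ \ge\ \frac S2.\qquad∎$$

## 4. The classifiers with an arbitrary kernel

The following notion describes problems that an SVM learns perfectly but not robustly.

**Definition 5** *Let $P$ have finite support, deterministic labels and two classes at distance at least $\delta$. We call $P$ $(\delta,h,\varepsilon)$-deceptive for $k$ if almost every i.i.d. sequence of examples has the following properties, where (1) is solved for its first $n$ terms and $p\in\{1,2\}$ is arbitrary.*

- *(i) For all large $n$, every solution $f$ for every $c\in(0,\infty]$ satisfies $\mathcal R^h_P(f)\ge1/128$.*
- *(ii) If $c_n\in(0,\infty]$ and $nc_n\to\infty$, then for all large $n$ every solution $f$ for $c=c_n$ satisfies $\mathcal R_P(f)=0$ and $\mathcal R_P^h(f)\ge1-\varepsilon$.*

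Property (i) covers any data dependent choice of $c$. On such a distribution the nearest neighbour rule eventually has robust risk zero at every radius below $\delta/2$.

**Theorem 6** *Let $k$ be a bounded, continuous, non-constant kernel on $X$ and $0<\varepsilon\le1/8$.*

- *(a) If $2\le d<\infty$, there is a function $h(\delta)=o(\delta^{(d-1)/2})$ such that a $(\delta,h(\delta),\varepsilon)$-deceptive distribution exists for all small $\delta>0$.*
- *(b) If $d=\infty$, there are $\delta,C>0$ such that for all large $N$ a $(\delta,C/\sqrt N,\varepsilon)$-deceptive distribution on $N$ points exists.*

The idea is to keep one twin of each pair at random and to label it by its superscript. The classes then have distance at least $\delta$. Since $f^*$ separates them, every solution of (1) has norm at most $B$. If this norm is too small to memorize which twins were kept, the solution treats the discarded twins like the kept ones. It therefore changes sign between most twins. The next proposition makes this precise, and we prove it after the theorem.

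**Proposition 7** *For every $0<\varepsilon\le1/8$ there is a $\theta\in(0,1)$, depending only on $\varepsilon$, with the following property. Let $Z$ be the point set of an $(N,\delta,h,B)$-system, and let an integer $m\ge0$ satisfy*
$$m+1\le\theta N,\qquad B\,\omega_m(Z)\le\theta\sqrt N.\tag{5}$$
*Then there is a $(\delta,h,\varepsilon)$-deceptive distribution on $N$ points.*

**Proof of Theorem 6** For (a) let $N:=\lfloor(\rho/\delta)^{d-1}/2\rfloor$, $m:=\lfloor\theta N\rfloor-1$ and
$$h:=\frac{8\,(\omega_m(X)+1/N)}{\theta\gamma_0\sqrt N}.$$
For small $\delta$ we have $m\ge0$ and $h\le1$, and the system of Lemma 2 satisfies (5). By (W1), $h=o(N^{-1/2})$.

For (b) we take $\delta:=\rho$. Then Lemma 2 applies to every $N$, and (5) holds for large $N$ with $m:=0$ and $h:=8\kappa/(\theta\gamma_0\sqrt N)$. ∎

**Proof of Proposition 7** Let $\eta:=\varepsilon/10$. We choose $\tau\in(0,1)$ with $\tau(3+\ln(1/\tau))<\eta^2/2$ and put $\theta:=\tau\sqrt\eta/16$.

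*Step 1: reduction to a small dimension.* By (5) there is a subspace $V_0$ of dimension at most $m$ such that the component $\Psi(z)$ of $\Phi(z)$ orthogonal to $V_0$ has norm at most $2\theta\sqrt N/B$ for all $z\in Z$. The operator $\sum_{z\in Z}\Psi(z)\otimes\Psi(z)$ then has trace at most $8\theta^2N^2/B^2$.

Let $V$ be spanned by $V_0$ and the $\lfloor\tau N/2\rfloor$ leading eigenvectors of this operator, or by $V_0$ and its range if the rank is smaller. Then $\dim V+1\le\tau N$, and the remaining eigenvalues are at most $16\theta^2N/(\tau B^2)$.

Let $f=\langle w,\Phi(\cdot)\rangle+b$ with $\|w\|\le B$, and let $f_1$ arise from $f$ by projecting $w$ onto $V$. Then
$$\sum_{z\in Z}(f(z)-f_1(z))^2\le16\theta^2N/\tau\le\eta N/16.$$
Hence
$$|f(z)-f_1(z)|<1/4\quad\text{for all but at most $\eta N$ points $z\in Z$.}\tag{6}$$

*Step 2: choice of the labels.* Consider all index sets
$$A=\{i:\ s\,(\langle v,\Phi(x_i^s)\rangle+b)\le1/4\},\qquad s=\pm1,\ v\in V,\ b\in\mathbb R.$$
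By Sauer's lemma there are at most $2(e/\tau)^{\tau N}$ of them. Since $\tau N\ge1$, our choice of $\tau$ gives $4(e/\tau)^{\tau N}e^{-\eta^2N/2}<1$. By Hoeffding's inequality there are thus signs $y_1,\dots,y_N$ with
$$\Big|\sum_{i\in A}y_i\Big|\le\eta N\quad\text{for all these sets }A.\tag{7}$$
The full index set is among them. Therefore the numbers $N_s:=\#\{i:y_i=s\}$ differ by at most $\eta N$, and both are at least $2N/5$.

Let $P$ be supported on the examples $(x_i^{y_i},y_i)$, uniformly within each class, with $P(y=-1)=1/64$. Its classes have distance at least $\delta$.

*Step 3: comparison of the twins.* Let $f$ be as in Step 1 and $s=\pm1$. Call an example *robust* if it does not contribute to $\mathcal R_P^h(f)$. If $y_i=-s$ and the $i$th example is robust, its twin satisfies $sf(x_i^s)<0$. With $A:=\{i:sf_1(x_i^s)\le1/4\}$ we apply (6), (7) and again (6) to obtain
$$\begin{aligned}\#\{i\text{ robust}:y_i=-s\}&\le\#\{i\in A:y_i=-s\}+\eta N\\&\le\#\{i\in A:y_i=s\}+2\eta N\\&\le\#\{i:y_i=s,\ sf(x_i^s)<1/2\}+3\eta N.\end{aligned}$$
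We divide by $N_{-s}\ge2N/5$ and use $N_s\le N_{-s}+\eta N$. This yields
$$P(\text{robust}\mid y=-s)\le P\big(yf(x)<1/2\mid y=s\big)+\varepsilon.\tag{8}$$

*Step 4: the solutions of (1).* Almost surely, for all large $n$ the frequency of each atom lies between $0.9$ and $1.1$ times its probability. Comparison with $f^*$ shows that every solution has $\|w\|\le B$, so that (8) applies to it. If $c=\infty$, then $yf(x)\ge1$ on the support, and (8) gives both (i) and (ii).

For finite $c$ the same comparison gives $c\sum_i\xi_i^p\le B^2$. An atom $(x,y)$ with $yf(x)<1/2$ contributes at least $0.9\,nc\,P(\{(x,y)\})/4$ to the left side. If $nc_n\to\infty$, there is eventually no such atom. Then $\mathcal R_P(f)=0$, and (8) gives (ii).

For (i) we compare with the constant function $1$. If $n_-$ is the number of negative examples in the sample, this gives $\sum_i\xi_i^p\le2^pn_-$. Thus at most $16n_-$ examples have $yf(x)<1/2$, and
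$$P\big(yf(x)<1/2\mid y=1\big)\le\frac{64}{63}\cdot\frac{1.1}{0.9}\cdot\frac{16}{64}<\frac38.$$
By (8) at most half of the negative class is robust. Hence $\mathcal R^h_P(f)\ge1/128$. ∎

**Corollary 8** *Let $k$ be a bounded continuous kernel. If $2\le d<\infty$, then $r_k(\delta)=o(\delta^{(d-1)/2})$, and so $r_k(\delta)/\delta\to0$ for $d\ge3$. If $d=\infty$, then $q_k(n)=O(n^{-1/2})$. Moreover, there is an absolute constant $C$ such that (3) implies*
$$r_k(\delta)\le C\,\frac\kappa{\gamma_0}\Big(\frac\delta\rho\Big)^{(d-1)/2}\qquad\text{for }2\le d<\infty,\ 0<\delta\le\rho.\tag{9}$$

**Proof** Repeated examples do not affect the MMC. Hence the support $T$ of a deceptive distribution satisfies $r(f_T,T)\le h$, which gives the first assertions.

For (9) we take $\varepsilon:=1/8$, $N:=\lfloor(\rho/\delta)^{d-1}/2\rfloor$, $m:=0$ and $h:=8\kappa/(\theta\gamma_0\sqrt N)$. If $N\ge1/\theta$ and $h\le1$, Lemma 2 and Proposition 7 give $r_k(\delta)\le h$. Otherwise (9) is trivial for large $C$, because $r_k\le1$ and $\gamma_0\le\kappa$. ∎

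Estimate (9) also applies to kernels that are adapted to $\delta$, for example by shrinking a width. They can guarantee a constant fraction of $\delta$ only if their normalized margin $\gamma_0/\kappa$ on two fixed balls is $O(\delta^{(d-3)/2})$. For $d\ge4$ a large input margin on fine problems thus costs the large feature space margin on the simplest ones.

## 5. The maximal margin classifier with the distance kernel

For the distance kernel we have $d_k(x,x')=\sqrt{2|x-x'|}$. Lipschitz continuity with respect to $d_k$ therefore bounds the input margin only by the *square* of the feature space margin. Proposition 4 removes this loss.

**Theorem 9** *Let $f_T$ be the MMC with the distance kernel for a training set $T$ of size $n$ and gap $\delta>0$.*

- *(a) In every dimension $d\le\infty$ we have $\displaystyle r(f_T,T)\ge\frac{\delta}{200\sqrt n\,(\ln2n)^{1/4}}$.*
- *(b) If $2\le d<\infty$, then $r(f_T,T)\ge C_d^{-1}\delta^{(d+1)/2}$, where $C_d$ depends only on $d$.*
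- *(c) If $d=1$, then $r(f_T,T)=\delta/2$.*

We apply Proposition 4 at a point where $f_T=1$. There the positive examples drop out, and the quadratic form $S$ is bounded by a linear expression in the negative coefficients. The gap gives a quadratic lower bound in the same coefficients. Together these bound $S$.

**Proof** By (2) the solution has the form $f(x)=b-\sum_i\beta_i|x-x_i|$ with $\sum_i\beta_i=0$.

Let $d=1$. Then $f$ is piecewise linear, equals $\pm1$ at its knots, and is constant beyond the outermost knots. Thus $|f|\le1$, and $f$ is the linear interpolant of the labels. This proves (c).

For (a) and (b) we may by symmetry consider a positive training point $x_0$ and a point $z'\in X$ with $f(z')\le0$. We may assume $|z'-x_0|\le\delta/2$, since otherwise both bounds hold. On the segment from $x_0$ to $z'$ there is a $z$ with $f(z)=1$. It suffices to bound $t:=|z'-z|$ from below.

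We translate so that $z=0$, write $a_i:=|x_i|$, and use the notation of Proposition 4. Let $I$ be the set of indices of the negative examples and $M:=\sum_{i\in I}|\nu_i|$. Note that $a_i\ge\delta/2$ for $i\in I$. By (2) and Proposition 4,
$$1\le4t^2S,\qquad S\le2\sum_i\nu_i(y_i-1)=4M.$$
If $M^2\le\Lambda S$ for some $\Lambda$, then $S^2\le16\Lambda S$, and so $S\le16\Lambda$. We conclude that
$$M^2\le\Lambda S\quad\Longrightarrow\quad t\ge\frac1{8\sqrt\Lambda}.\tag{10}$$

*Proof of (a).* For $\varphi\in L_2(0,\infty)$ put $\psi(x):=|x|\int_0^\infty\varphi(\lambda)e^{-\lambda|x|}d\lambda$. The Cauchy–Schwarz inequality gives $\|\varphi\|_2^2\,L\succeq\psi\otimes\psi$. We use this twice, with $\chi(x):=|x|/(|x|+\delta)$ and $\zeta:=\chi^2$:

- $\varphi=e^{-\delta\lambda}$ has $\psi=\chi$ and $\|\varphi\|_2^2=1/(2\delta)$, so $K\succeq2\delta\,\chi\otimes\chi$;
- $\varphi=(1-\delta\lambda)e^{-\delta\lambda}$ has $\psi=\zeta$ and $\|\varphi\|_2^2=1/(4\delta)$, so $K\succeq4\delta\,\zeta\otimes\zeta$.

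Consequently $K^2\succeq4\delta^2\,\zeta\otimes\zeta$ and $K^2\succeq4\delta\,(\zeta\otimes\zeta)K$. Lemma 3 now yields
$$G\succeq\delta\,(\zeta\otimes\zeta)(K+\delta).$$
Let $\mu_i:=\nu_i\zeta(x_i)$. We have
$$\Big\|\sum_i\mu_i\Phi_s(x_i)\Big\|^2\le2\Big\|\sum_i\mu_i\big(\Phi_s(x_i)-\Phi_s(0)\big)\Big\|^2+2\Big(\sum_i\mu_i\Big)^2,$$
and therefore (4) implies
$$S\ge\delta\sum_{i,j}\mu_i\mu_j\big(K(x_i,x_j)+\delta\big)\ge\frac\delta{2\sqrt\pi}\int_0^\delta\Big\|\sum_i\mu_i\Phi_s(x_i)\Big\|^2ds.$$
Let $s\le\delta/\sqrt{\ln2n}$, which is less than $\delta$. Pairs with equal labels contribute nonnegative terms to the squared norm. For pairs with opposite labels the Gaussian kernel is at most $1/(2n)$. Hence
$$\Big\|\sum_i\mu_i\Phi_s(x_i)\Big\|^2\ge\sum_i\mu_i^2-\frac1{2n}\Big(\sum_i|\mu_i|\Big)^2\ge\frac1{2n}\Big(\sum_i|\mu_i|\Big)^2\ge\frac{M^2}{162\,n},$$
where we used $\zeta(x_i)\ge1/9$ for $i\in I$. Thus (10) applies with $\Lambda=324\sqrt\pi\,n\sqrt{\ln2n}/\delta^2$. Since $8\cdot18\,\pi^{1/4}<200$, assertion (a) follows.

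*Proof of (b).* Below, $b_1,b_2,b_3$ are positive constants depending only on $d$. Let $\phi_{s,u}(x):=\max\{0,1-|x-u|/s\}$. The integral
$$\int_0^\infty\!\!\int_{\mathbb R^d}\big(\phi_{s,u}(x)-\phi_{s,u}(x')\big)^2\,s^{-d}\,du\,ds$$
converges, since the inner integral is $O(\min\{1,|x-x'|^2/s^2\})$. By scaling and Euclidean invariance it is a positive multiple of $|x-x'|$. Polarization gives, for all real $\mu_i$,
$$\sum_{i,j}\mu_i\mu_jK(x_i,x_j)=b_1\int_0^\infty\!\!\int_{\mathbb R^d}\Big(\sum_i\mu_i\big(\phi_{s,u}(x_i)-\phi_{s,u}(0)\big)\Big)^2s^{-d}\,du\,ds.$$

We partition $\mathbb R^d$ into congruent cubes $Q$ of diameter $\delta/16$, and keep those for which $I_Q:=\{i\in I:x_i\in Q\}$ is nonempty. For $u\in Q$ and $\delta/8\le s\le\delta/4$, the function $\phi_{s,u}$ is at least $1/2$ on $Q$. It vanishes at $0$ and at all positive examples. If $\mu_i\le0$ for $i\in I$, we therefore obtain
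$$\sum_{i,j}\mu_i\mu_jK(x_i,x_j)\ge b_2\,\delta\sum_Q\Big(\sum_{i\in I_Q}|\mu_i|\Big)^2.$$

We apply this to $\mu_i:=\nu_ia_ie^{-\lambda a_i}$ and integrate over $\lambda>0$. Lemma 3 gives $G\succeq\frac12KL$. With $a_Q:=\min_{i\in I_Q}a_i$ and $M_Q:=\sum_{i\in I_Q}|\nu_i|$ we get
$$S\ge\frac{b_2\delta}2\sum_Q\sum_{i,j\in I_Q}|\nu_i||\nu_j|\frac{a_ia_j}{a_i+a_j}\ge\frac{b_2\delta}4\sum_Qa_QM_Q^2\ge\frac{b_2\delta}4\cdot\frac{M^2}{\sum_Qa_Q^{-1}}.$$
Every $u\in Q$ satisfies $|u|\le2a_Q\le4$. Since $d\ge2$, it follows that
$$\sum_Qa_Q^{-1}\le\frac2{\operatorname{vol}Q}\int_{|u|\le4}\frac{du}{|u|}=b_3\,\delta^{-d}.$$
Hence (10) applies with $\Lambda=4b_3\delta^{-d-1}/b_2$. ∎

**Corollary 10** *Let $2\le d<\infty$, and let $P$ have deterministic labels and two classes of positive probability at distance at least $\delta$. For every $h<C_d^{-1}\delta^{(d+1)/2}$, the MMC with the distance kernel almost surely has $\mathcal R_P^h(f_T)=0$ for all large $n$.*

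**Proof** The supports of the classes are compact. Hence, eventually, each of their points is at distance less than $C_d^{-1}\delta^{(d+1)/2}-h$ from a training point of its class. Now apply Theorem 9(b). ∎

The following examples give sharper bounds for particular kernels. We fix a unit vector $e$. For both the distance kernel and the Gaussian kernel, the function $k(x,e)-k(x,-e)$ has the sign of $\langle x,e\rangle$, and its modulus on $X$ is at least a constant multiple of $|\langle x,e\rangle|$. Thus any $\delta$-separated points $u_1,\dots,u_N$ of the disc $\Delta:=\{u\perp e:|u|\le1/2\}$ give an $(N,\delta,h,C_0/h)$-system
$$x_i^\pm:=u_i\pm he/2,\qquad 0<h\le1,$$
where $C_0$ depends only on the kernel. For the upper bounds it remains to check (5) with $\varepsilon=1/8$.

**Example 1** For the distance kernel and $d=\infty$ we have $q_k(n)=\Theta\big(n^{-1/2}(\ln n)^{-1/4}\big)$.

**Proof** The lower bound is Theorem 9(a). For the upper bound let $D$ be maximal with $N:=8^D\le n$. We take $N$ points of the ball of radius $1/2$ in $\mathbb R^D$ that are $1/16$-separated. We lift them to the sphere of radius $1/2$ in $\mathbb R^{D+1}\subset e^\perp$, which does not decrease distances.

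On this sphere $k(u,u')=2-2^{-1/2}\sqrt{1-4\langle u,u'\rangle}$. This is a power series in $4\langle u,u'\rangle$ whose coefficients are positive and of order $j^{-3/2}$. The terms of degree below $D$ have a feature space of dimension at most $m:=4^D$. By (W2) and (W3), $\omega_m(Z)\le C_1D^{-1/4}+\sqrt h$. Hence (5) holds for large $n$ with $h:=C_2N^{-1/2}D^{-1/4}$ and a large constant $C_2$. ∎

**Example 2** For the distance kernel and $3\le d<\infty$ we have $r_k(\delta)=O(\delta^{d/2})$.

**Proof** Take $N:=\lceil(2\delta)^{1-d}\rceil$. For a large constant $C_1$ and small $\delta$, the disc $\Delta$ is covered by $m\le\theta N-1$ balls of radius $C_1\delta$ with centres in $\Delta$. By (W2), $\omega_m(Z)^2\le2(C_1\delta+h)$. Hence (5) holds for small $\delta$ with $h:=C_2\delta^{d/2}$ and a large constant $C_2$. ∎

**Example 3** For $k(x,x')=\exp(-\sigma^2|x-x'|^2)$ with fixed $\sigma>0$ and $2\le d<\infty$, we have $\ln(1/r_k(\delta))=\Theta(\delta^{-1}\ln\delta^{-1})$ as $\delta\to0$.

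**Proof** We use the features $\big((2\sigma^2)^{|\alpha|}/\alpha!\big)^{1/2}x^\alpha e^{-\sigma^2|x|^2}$, $\alpha\in\mathbb N_0^d$, and the estimate $d_k(x,x')\le\sqrt2\sigma|x-x'|$.

Let $e$ be a coordinate vector, $N:=\lceil(2\delta)^{1-d}\rceil$, and let $D$ be maximal with $m:=D^{d-1}\le\theta N-1$. Then $D$ is of order $1/\delta$. On $\Delta$ at most $m$ features of degree below $D$ are nonzero, and the squares of those of higher degree sum to at most $h^2:=\sigma^{2D}/D!$. Thus $\omega_m(Z)\le(1+\sigma)h$, and (5) holds for small $\delta$. This proves the upper bound on $r_k$.

Conversely, let $\delta(T)\ge\delta$. Some $(4/\delta)$-Lipschitz function $[-1,1]^d\to[-2,2]$ takes the values $2y_i$ at the $x_i$. By Jackson's theorem (Timan, 1963, Ch. 5) it is within $1$ of a polynomial $\pi$ of degree $D=O(1/\delta)$. Since $|\pi|\le3$ on the cube, its Chebyshev expansion shows that its monomial coefficients are $e^{O(D)}$. The function $\pi(x)e^{\sigma^2(1-|x|^2)}$ is feasible for the MMC, and its weight vector has norm at most $e^{O(D)}\sqrt{D!}$. The weight vector $w$ of $f_T$ is no longer, and $r(f_T,T)\ge1/(\sqrt2\sigma\|w\|)$. ∎

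## 6. Other regularizers

One may hope that learning the features avoids the problem. For norm minimization with a dimension free complexity bound, it does not.

**Theorem 11** *Let $F$ be a set of continuous functions on $X$, not all constant, that is closed under $f\mapsto af+b$ for $a>0$ and $b\in\mathbb R$. Let $\Omega:F\to[0,\infty)$ satisfy $\Omega(af+b)=a\Omega(f)$. Suppose that for some $A>0$, all $N$, all $z_1,\dots,z_N\in X$ and independent uniform signs $y_i$,*
$$\mathbb E\sup_{\Omega(f)\le1}\Big|\sum_{i=1}^Ny_i\big(f(z_i)-f(0)\big)\Big|\le A\sqrt N.\tag{11}$$
*If $2\le d<\infty$, there is a constant $C$ such that for all small $\delta$ some training set $T$ with $\delta(T)\ge\delta$ has the following property. The constraints $y_if(x_i)\ge1$ are feasible in $F$, and every minimizer of $\Omega$ under them satisfies $r(f,T)\le C\delta^{(d-1)/2}$.*

**Proof** A non-constant function in $F$ yields a $g\in F$ that satisfies (3). The proof of Lemma 2 then works unchanged with $\Omega$ in place of the norm. It gives systems with $N=\lfloor(\rho/\delta)^{d-1}/2\rfloor$ and $B=C_0/h$. We take $h:=5AC_0/\sqrt N$.

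Let $U_\pm$ be the suprema in (11) for the points $x_i^\pm$. Taking expectations, we find signs with
$$U_++U_-+2A\Big|\sum_iy_i\Big|\le4A\sqrt N.$$
For $N>4$ both signs occur. Let $T$ consist of the examples $(x_i^{y_i},y_i)$.

A minimizer $f$ has $\Omega(f)\le B$ and changes sign. Hence (11) for a single point gives $|f(0)|\le AB$. If $r(f,T)>h$, then $y_i(f(x_i^+)+f(x_i^-))\ge1$ for all $i$. Summation leads to the contradiction $N\le4AB\sqrt N=4N/5$. ∎

For example, let $F$ consist of the ReLU networks $b+\sum_ja_j\max\{0,\langle v_j,x\rangle+t_j\}$ of arbitrary width. Let $\Omega(f)$ be the infimum of $\sum_j|a_j|(|v_j|^2+t_j^2)^{1/2}$ over all representations, which is the regularizer induced by weight decay. By the contraction principle (Ledoux & Talagrand, 1991, Thm. 4.12), composition with a $1$-Lipschitz function vanishing at $0$ at most doubles a Rademacher average. So (11) holds with $A=2\sqrt2+1$. For $d\ge4$, networks of minimal $\Omega$ therefore do not guarantee a constant fraction of the gap either.

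## 7. Conclusions

A universal kernel turns every positive gap into a positive margin in feature space. From dimension three on, maximizing that margin does not give back a comparable margin in the input space, whichever continuous kernel is fixed. The kernel nevertheless matters a great deal. The worst case is exponentially small for the Gaussian kernel, whereas the distance kernel is optimal up to a factor of order $\delta$ in $\mathbb R^d$, and up to a factor of order $(\ln n)^{1/4}$ in $\ell_2$.

Our results concern worst case problems, and two questions remain open. First, the best exponent of $\delta$ in finite dimension is only located between $(d-1)/2$ and $(d+1)/2$. For the distance kernel itself and $d\ge3$, it lies between $d/2$ and $(d+1)/2$. Second, a constant fraction of the gap can be guaranteed for $d=1$ but not for $d\ge3$, and we do not know whether some kernel achieves it in the plane.
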